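# ON THE BRENT METHOD FOR SADDLE POINTS AND ITS ASYMPTOTIC OPTIMALITY

Claude

*Autonomous unpublished manuscript*

**Abstract**

A quadratic model of a function of $n$ variables requires $(n+1)(n+2)/2$ function values. We show that the cost of locating a nondegenerate critical point is governed instead by the signature $(p,q)$ of its Hessian. Suppose that subspaces of dimensions $p$ and $q$ are given on which the Hessian is positive and negative definite, as in a strongly convex-concave minimax problem. We construct a quadratically convergent method of Brent type with $(p^2+q^2)/2+O(n^{3/2})$ function values per iteration, and prove a semi-local convergence theorem for Lipschitz Hessians. For $p=q$ this is asymptotically half the cost of the quadratic model. Conversely, a superlinear step without memory needs at least $(n+1)(n+2)/2-pq$ values. For methods with unlimited memory, the optimal Ostrowski efficiency per function value is $(2+o(1))\log n/(p^2+q^2)$ as $n\to\infty$, even on analytic functions, and our method attains it asymptotically. Arithmetic is exact, and only evaluations are counted.

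## 1. Introduction

Consider the problem of solving

$$\nabla f(x)=0,\qquad f:D\subset R^n\to R, \tag{1.1}$$

when only values of $f$ are available. Let $x^*$ be a solution of *signature* $(p,q)$. This means that $\nabla^2f(x^*)$ has $p$ positive and $q$ negative eigenvalues, with $p+q=n$. Replacing $f$ by $-f$ if necessary, we assume $p\ge q$.

For a general system of $n$ equations, the methods of Brown [3] and Brent [1] reduce the $n^2+n$ scalar evaluations of a difference Newton step to $n(n+3)/2$. For (1.1), symmetry already gives a similar reduction, to $(n+1)(n+2)/2$ values of $f$. Can the two savings be combined?

For saddle points they can. Write $A$ for the Hessian, and suppose that $w\ne0$ and $w^TAw=0$. The linearized equation $w^T\nabla f=0$ defines a hyperplane, and on it the quadratic model is constant in the direction $w$. Thus the single row $w^TA$ removes two unknowns. The following method applies this observation in blocks.

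Let $V^+$ and $V^-$ be given subspaces, of dimensions $p$ and $q$, on which the Hessian is positive and negative definite. In a strongly convex-concave problem they are the two coordinate subspaces. In general they can be obtained, once for all iterations, from one sufficiently accurate difference Hessian near $x^*$. Write $q=q_1+\cdots+q_J$, where $q_j=\lceil\sqrt{n/2}\,\rceil$ except that $q_J$ may be smaller. We use the same letter for a subspace and for a matrix whose columns are an orthonormal basis of it. The orthogonal complement of $W$ in $V$ is denoted by $V\ominus W$.

Given $x=x^{(k)}$ and a step length $h=h_k>0$, put

$$\delta(u,v)=h^{-2}[f(x+hu+hv)-f(x+hu)-f(x+hv)+f(x)]. \tag{1.2}$$

One iteration with $m\ge1$ sweeps consists of the following steps.

**Step 1.** Set $V_0=R^n$ and $V_0^\pm=V^\pm$. Perform Steps 2 and 3 for $j=1,\dots,J$.

**Step 2.** Choose $q_j$-dimensional subspaces of $V_{j-1}^+$ and $V_{j-1}^-$, and let $U_j$ be their sum. Evaluate $\delta$ on the pairs of an orthonormal basis of $U_j$. This defines a symmetric bilinear form on $U_j$. Choose a $q_j$-dimensional subspace $W_j\subset U_j$ on which this form vanishes.

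**Step 3.** Take orthonormal bases $(w_\alpha)$ of $W_j$ and $(v_\beta)$ of $V_{j-1}\ominus W_j$. Compute $a_\alpha=\sum_\beta\delta(w_\alpha,v_\beta)v_\beta$. Let $Y_j$ be the span of the $a_\alpha$, and let $G_j$ be the matrix with rows $a_\alpha^TY_j$. Put $V_j=V_{j-1}\ominus(W_j\oplus Y_j)$. Let $V_j^\pm$ be the orthogonal projection onto $V_j$ of $V^\pm\cap(Y_1\oplus\cdots\oplus Y_j)^\perp$.

**Step 4.** Put $Z=V_J$. Let $G_{J+1}$ be the matrix of values of $\delta$ on an orthonormal basis of $Z$; this block is empty if $p=q$. Put $G_{2J+2-j}=G_j^T$ for $j\le J$, and

$$\begin{aligned}P&=[P_1,\dots,P_{2J+1}]=[W_1,\dots,W_J,Z,Y_J,\dots,Y_1],\\ Q&=[Q_1,\dots,Q_{2J+1}]=[Y_1,\dots,Y_J,Z,W_J,\dots,W_1].\end{aligned}$$

**Step 5.** A *sweep* from $y$ with step length $h'$ sets $y_1=y$, computes

$$y_{i+1}=y_i-Q_iG_i^{-1}r_i,\qquad i=1,\dots,2J+1, \tag{1.3}$$

and returns $y^+=y_{2J+2}$. Here $r_i$ has the components $[f(y_i+h'u)-f(y_i-h'u)]/(2h')$, where $u$ runs over the columns of $P_i$. Starting from $x^{(k)}$, perform $m$ successive sweeps with step lengths $h_{k,1},\dots,h_{k,m}$. The result is $x^{(k+1)}$.

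Brent [1] proved local convergence of his method and raised its efficiency by repeated sweeps, following Shamanskii [14]. Gay [8] studied generalizations of Brown's method and their use in minimization. Wang and Huang [16] obtained a semi-local theorem by treating Brent's method as a perturbed Newton method, and Sections 2 and 3 follow their plan. The matrix structure behind Steps 2–4 is the antitriangular factorization of Mastronardi and Van Dooren [11]. Our point is that about $pq$ entries of this factorization never have to be measured. A derivative-free saddle search with a linear rate is given in [6].

As for lower bounds, Rabin [12] determined the number of scalar products with rows needed to solve a general linear system exactly. For one nonlinear equation, optimal orders with and without memory are established in [2] and [4]. The recent bounds [5, 10] for convex and convex-concave problems concern the order of magnitude of the cost of a prescribed accuracy. To our knowledge, the dependence of the leading constant on the signature is new.

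Put

$$N(p,q)=\frac{(n+1)(n+2)}2-pq=\frac{p^2+q^2}2+\frac{3n}2+1 .$$

We prove three results.

1. For a Lipschitz Hessian, given $V^\pm$ and suitable step lengths, the method with $m=1$ converges quadratically under a Kantorovich-type condition. It uses at most $N(p,q)+3q\sqrt n+4n$ values per iteration (Theorems 3.1 and 4.1).
2. A step without memory that uses fewer than $N(p,q)$ values fails to be superlinear on almost every quadratic of signature $(p,q)$ (Theorem 5.1).
3. Among all adaptive methods using function values, with any amount of memory, the optimal local efficiency is
$$\frac{2\log n}{p^2+q^2}\Big(1+O\Big(\frac{\log\log n}{\log n}\Big)\Big), \tag{1.4}$$
uniformly in $p$ and $q$. The method above has efficiency of this size when $m=\lceil n/\log n\rceil$ (Theorem 6.1 and Corollary 6.1).

The lower bounds require only that the rules of the method be Borel measurable. Thus, to leading order, the $pq$ mixed derivatives of a minimax problem cost nothing, and a saddle point with $p=q$ costs half as much as a minimum.

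## 2. The Method as an Approximate Newton Method

We use the Euclidean vector norm and the spectral matrix norm. The Frobenius norm is written $\|\cdot\|_F$, and $S(x,r)$ is a closed ball. Our assumption on $f$ is the following.

**(A)** $f$ is twice continuously differentiable near $S=S(x^{(0)},r)$. There are $L,\mu>0$ with $Lr\le\mu/4$ such that

$$\|\nabla^2f(x)-\nabla^2f(y)\|\le L\|x-y\|\quad(x,y\in S),$$
$$\pm v^T\nabla^2f(x^{(0)})v\ge\mu\|v\|^2\quad(v\in V^\pm).$$

By the Courant–Fischer theorem, a symmetric matrix $B$ with $\pm v^TBv\ge c\|v\|^2$ on $V^\pm$, where $c>0$, has signature $(p,q)$ and satisfies $\|B^{-1}\|\le1/c$. Every average of Hessians over $S$ has this property with $c=3\mu/4$. Hence

$$\|x-y\|\le\frac4{3\mu}\|\nabla f(x)-\nabla f(y)\|,\qquad x,y\in S. \tag{2.1}$$

**Lemma 2.1.** *Suppose that* (A) *holds, $S(x,2h)\subset S$ and $8nLh\le\mu$. Then Steps 1–4 can be carried out, $\dim Y_j=q_j$, and $P,Q$ are orthogonal. There is a symmetric matrix $B$ with*

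$$\|B-\nabla^2f(x)\|\le2nLh,\qquad\|B^{-1}\|\le2/\mu,$$

*such that $P^TBQ$ is block lower triangular with diagonal blocks $G_1,\dots,G_{2J+1}$.*

*Proof.* Let $A=\nabla^2f(x)$. The number $\delta(u,v)$ is the mean of $u^T\nabla^2f(x+shu+thv)v$ over $0\le s,t\le1$. Therefore

$$|\delta(u,v)-u^TAv|\le Lh\qquad(\|u\|=\|v\|=1). \tag{2.2}$$

Once stage $j$ has been performed, define a symmetric matrix $E_j$, supported on the block $W_j\times V_{j-1}$ and its transpose, by

$$w_\alpha^T(A+E_j)w_{\alpha'}=0,\qquad w_\alpha^T(A+E_j)v_\beta=\delta(w_\alpha,v_\beta).$$

Apply (2.2) on $U_j\times U_j$ and on $W_j\times(V_{j-1}\ominus W_j)$. This gives

$$\|E_j\|_F^2\le(4q_j^2+2nq_j)(Lh)^2\le4nq_j(Lh)^2 .$$

The $E_j$ occupy disjoint blocks, so they are orthogonal in the Frobenius inner product. Put $B_j=A+E_1+\cdots+E_j$. Then $\|B_j-A\|\le2nLh\le\mu/4$, and so

$$\pm v^TB_jv\ge\tfrac\mu2\|v\|^2\qquad(v\in V^\pm). \tag{2.3}$$

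Also, $B_j$ and $A$ define the same form on $V_j$.

We prove by induction that

$$\dim V_j^\pm\ge q-q_1-\cdots-q_j,\qquad\pm v^TAv\ge\tfrac\mu2\|v\|^2\quad(v\in V_j^\pm). \tag{2.4}$$

This holds for $j=0$. Assume it for $j-1$. Then $\dim U_j=2q_j$, and the form measured in Step 2 differs from $A$ on $U_j$ by at most $2q_jLh\le\mu/8$. It therefore has $q_j$ positive eigenvalues $\lambda_\alpha^+$ and $q_j$ negative eigenvalues $\lambda^-_\alpha$. Let $u_\alpha^\pm$ be corresponding orthonormal eigenvectors. The vectors $|\lambda_\alpha^-|^{1/2}u_\alpha^++|\lambda_\alpha^+|^{1/2}u_\alpha^-$ span a possible $W_j$, so stage $j$ can be performed.

For $i\le j$, the space $B_jW_i$ is orthogonal to $W_i$ and $V_i$ by construction. By symmetry it is also orthogonal to $W_l$ for $l<i$, because $W_i\subset V_l$. Thus

$$B_jW_i\subset Y_1\oplus\cdots\oplus Y_i\qquad(i\le j). \tag{2.5}$$

Since $B_j$ is invertible and $\dim Y_i\le q_i$, it follows that $\dim Y_i=q_i$.

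Let $v_0\in V^\pm\cap(Y_1\oplus\cdots\oplus Y_j)^\perp$. Write $v_0=w+v$ with $w\in W_1\oplus\cdots\oplus W_j$ and $v\in V_j$. By (2.5) and (2.3),

$$\pm v^TAv=\pm v_0^TB_jv_0\ge\tfrac\mu2\|v_0\|^2\ge\tfrac\mu2\|v\|^2 .$$

In particular, $v_0\mapsto v$ is injective. This proves (2.4).

Finally, obtain $B$ from $B_J$ by replacing its $Z\times Z$ block by $G_{J+1}$. Then

$$\|B-A\|_F^2\le[4nq+(p-q)^2](Lh)^2\le2n^2(Lh)^2,$$

so (2.3) holds for $B$. The inclusions (2.5) also hold for $B$. Together with symmetry, they give $P_i^TBQ_l=0$ for $l>i$. The diagonal blocks are the $G_i$ by construction. ∎

From now on, let

$$\gamma=25\,n^{3/2}L/\mu .$$

**Lemma 2.2.** *Suppose that* (A) *holds, $S(x,7\rho)\subset S$, $\theta=\gamma\rho\le1/2$, and that Steps 1–4 have been performed at $x$ with $0<h\le\rho$. Let*

$$0<h'\le\rho'\le\rho,\qquad\|y-x\|+3\rho'\le6\rho,\qquad\|\nabla f(y)\|\le\mu\rho' .$$

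*Then the sweep from $y$ satisfies $\|y_i-y\|\le3\rho'$ for all $i$, and $\|\nabla f(y^+)\|\le\theta\mu\rho'$.*

*Proof.* Lemma 2.1 applies. On $S(x,6\rho)$ we have $\|\nabla^2f-B\|\le(6+2n)L\rho\le8nL\rho$. For points $z,z'$ of this ball with $\|z-z'\|\le3\rho'$, it follows that

$$\|\nabla f(z)-\nabla f(z')-B(z-z')\|\le24nL\rho\rho' . \tag{2.6}$$

If $y_a$ lies in this ball, each component of $r_a-P_a^T\nabla f(y_a)$ is at most $Lh'^2/6$ in modulus.

Assume that $y_1,\dots,y_i\in S(y,3\rho')$. For $a\le i$, triangularity and (1.3) give

$$P_a^TB(y_{i+1}-y_a)=-r_a. \tag{2.7}$$

Consequently,

$$P_a^T[\nabla f(y)+B(y_{i+1}-y)]=P_a^T[\nabla f(y)+B(y_a-y)]-r_a .$$

Each component on the right is at most $25nL\rho\rho'$ in modulus. Taken together for $a\le i$, these components form a vector of norm at most $\theta\mu\rho'$.

The vector $y_{i+1}-y$ lies in the range of $[Q_1,\dots,Q_i]$. The inverse of the leading $i\times i$ block part of $P^TBQ$ is a submatrix of $(P^TBQ)^{-1}$, so its norm is at most $2/\mu$. Hence $\|y_{i+1}-y\|\le2(1+\theta)\rho'\le3\rho'$. This completes the induction.

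The corrections in (1.3) are mutually orthogonal, so $\|y^+-y_a\|\le\|y^+-y\|\le3\rho'$. By (2.7),

$$P_a^T\nabla f(y^+)=P_a^T[\nabla f(y^+)-B(y^+-y_a)]-r_a .$$

Again each of the $n$ components is at most $25nL\rho\rho'$ in modulus. This gives the last assertion. ∎

**Theorem 2.1.** *Suppose that* (A) *holds, $S(x,7\rho)\subset S$, $\theta=\gamma\rho\le1/2$ and $\|\nabla f(x)\|\le\mu\rho$. Let $0<h\le\rho$, and let the $l$-th sweep use a step length in $(0,\theta^{l-1}\rho]$. Then one iteration from $x$ evaluates $f$ only in $S(x,7\rho)$. Its result $x^+$ satisfies*

$$\|x^+-x\|\le6\rho,\qquad\|\nabla f(x^+)\|\le\theta^m\mu\rho, \tag{2.8}$$

$$x^+=x-\nabla^2f(x)^{-1}\nabla f(x)+R,\qquad\|R\|\le3\gamma\rho^2. \tag{2.9}$$

*Proof.* Apply Lemma 2.2 successively with $\rho'=\theta^{l-1}\rho$. This is permitted because $3\rho\sum_{l\ge0}\theta^l\le6\rho$, and it gives (2.8). By Taylor's formula,

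$$\|R\|\le\frac4{3\mu}\Big(\|\nabla f(x^+)\|+\frac L2(6\rho)^2\Big)\le3\gamma\rho^2.\qquad∎$$

## 3. The Semi-Local Convergence Theorem

For $\rho_0>0$, put

$$\theta_k=(\gamma\rho_0)^{(m+1)^k},\qquad\rho_k=\theta_k/\gamma .$$

**Theorem 3.1.** *Suppose that* (A) *holds, and that*

$$\|\nabla f(x^{(0)})\|\le\mu\rho_0,\qquad\gamma\rho_0\le1/2,\qquad12\rho_0\le r, \tag{3.1}$$

$$0<h_k\le\rho_k,\qquad0<h_{k,l}\le\theta_k^{l-1}\rho_k . \tag{3.2}$$

*Then the method is well defined and evaluates $f$ only in $S$. The iterates converge to the unique critical point $x^*$ of $f$ in $S$. This point has signature $(p,q)$, and*

$$\|x^{(k)}-x^*\|\le\frac4{3\gamma}(\gamma\rho_0)^{(m+1)^k}. \tag{3.3}$$

*Proof.* Note that $\rho_{k+1}=\theta_k^m\rho_k\le\rho_k/2$. We claim that

$$\|x^{(k)}-x^{(0)}\|\le12(\rho_0-\rho_k),\qquad\|\nabla f(x^{(k)})\|\le\mu\rho_k .$$

This is true for $k=0$. If it is true for $k$, then $S(x^{(k)},7\rho_k)\subset S$, and Theorem 2.1 applies. Since $6\rho_k\le12(\rho_k-\rho_{k+1})$, the claim for $k+1$ follows from (2.8).

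The bounds $6\rho_k$ on the corrections are summable. Hence the iterates converge to some $x^*\in S$, and $\nabla f(x^*)=0$. Uniqueness and (3.3) follow from (2.1). Every Hessian in $S$ has signature $(p,q)$. ∎

Apart from the size of the domain, (3.1) is the Kantorovich-type condition $L\|\nabla f(x^{(0)})\|/\mu^2\le1/(50n^{3/2})$.

## 4. Choices of the Step Length and of the Number of Sweeps

Condition (3.2) bounds the step lengths only from above. We use two choices.

**Choice 1.** Take equality in (3.2).

**Choice 2.** If a bound $\|x-x^*\|\le h$ is available, take $m=1$ and use $h$ for both step lengths.

Let $z_t$ be the approximation held by a method after $t$ function values. Its *efficiency* at $f$ is the supremum of the numbers $\eta\ge0$ such that $\|z_t-x^*\|\le\exp(-e^{\eta t})$ for all large $t$, or zero if there are none. This is Ostrowski's measure, the logarithm of the order per function value.

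**Theorem 4.1.** *One iteration uses at most*

$$w_m=N(p,q)+3q\sqrt n+2(m+1)n$$

*function values. Moreover, the following statements hold.*

(i) *Let $\nabla^2f$ be Lipschitz near a critical point $x^*$, and let $\pm\nabla^2f(x^*)$ be positive definite on $V^\pm$. There is a constant $C$ such that Choice 2 gives $\|x^+-x^*\|\le Ch^2$ whenever $\|x-x^*\|\le h$ and $h$ is sufficiently small.*

(ii) *Under the assumptions of Theorem 3.1, the efficiency is at least $\log(m+1)/w_m$. For $m=\lceil n/\log n\rceil$ this quantity has the form* (1.4).

*Proof.* Besides $f(x)$, formula (1.2) needs one value for each vector and one for each unordered pair. Let $d_j=\dim V_{j-1}=n-2(q_1+\cdots+q_{j-1})$. Step 2 costs $2q_j^2+3q_j$ values, Step 3 costs $d_j+q_j(d_j-q_j)$, and Step 4 costs $(p-q)(p-q+3)/2$. Since $\sum q_jd_j=pq+\sum q_j^2$, the total is

$$N(p,q)+2\sum q_j^2+\sum d_j .$$

Each of the last two terms is at most $q\sqrt{2n}+n$. A sweep costs $2n$ values, and the bound $w_m$ follows.

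For (i), condition (A) holds in a small ball $S$ centred at $x^*$. Apply Theorem 2.1 with $\rho=h\max\{1,\sup_S\|\nabla^2f\|/\mu\}$, and then use (2.1).

The first part of (ii) follows from (3.3). For the stated $m$ we have $\log(m+1)=\log n+O(\log\log n)$ and $w_m=(p^2+q^2)/2+O(n^2/\log n)$. Since $p^2+q^2\ge n^2/2$, we obtain (1.4). ∎

For example, if $p=q=500$ and $m=1$, the count in the proof is $287671$. The full quadratic model requires $501501$ values.

## 5. The Least Number of Evaluations in One Step

Let $D$ be bounded and open. A *step* is a Borel rule which receives $x\in D$ and $h>0$, makes a fixed number of evaluations, and returns a point $\Phi(x,h)$. Each evaluation may depend on the earlier results. The step is *superlinear* for a problem with solution $x^*$ if

$$\sup_{\|x-x^*\|\le h}\|\Phi(x,h)-x^*\|=o(h)\qquad(h\to0).$$

A *linear measurement* of a map $F$ is the value of an arbitrary linear functional of $F$.

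**Theorem 5.1.** *Consider the functions $f(y)=c+\frac12(y-x^*)^TA(y-x^*)$, where $c\in R$, $x^*\in D$, and $A$ is symmetric of signature $(p,q)$.*

(i) *A step with fewer than $N(p,q)$ function values in $D$ fails to be superlinear for almost every such $f$.*

(ii) *The same holds for a step with fewer than $N(p,q)-1$ linear measurements of $\nabla f$.*

(iii) *For the general systems $F(y)=A(y-x^*)$, with $A$ any invertible matrix, a step with fewer than $n(n+3)/2$ linear measurements of $F$ fails to be superlinear for almost every $(A,x^*)$.*

Since failure occurs almost everywhere, it does not help to know $V^\pm$, or to know the Hessian to any fixed accuracy. For $q=0$ the bound in (i) is attained by quadratic interpolation, so a superlinear minimization step cannot save even one value. Part (iii) extends Rabin's bound [12] to arbitrary linear measurements and approximate solution.

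We treat two cases together.

- In the symmetric case, $\mathcal S$ is the space of symmetric matrices, $\Omega$ is the set of those of signature $(p,q)$, and $\nu=pq$.
- In the general case, $\mathcal S$ is the space of all matrices, $\Omega$ is the set of invertible ones, and $\nu=n(n-1)/2$.

The first lemma is the real case of theorems of Gerstenhaber [9] and de Seguins Pazzis [13, Theorem 1.7]. We include its short proof.

**Lemma 5.1.** *Let $A\in\Omega$. Let $\mathcal N\subset\mathcal S$ be a linear subspace such that $A^{-1}E$ is nilpotent for every $E\in\mathcal N$. Then $\dim\mathcal N\le\nu$.*

*Proof.* A real symmetric nilpotent matrix is zero. In the general case, $A^{-1}\mathcal N$ therefore meets the symmetric matrices only in $0$.

In the symmetric case, a congruence reduces us to $A=\operatorname{diag}(I_p,-I_q)$. If $E$ is block diagonal, then $A^{-1}E$ is symmetric. So $\mathcal N$ meets a subspace of codimension $pq$ only in $0$. ∎

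Let $\Theta=\mathcal S\times R^n$, with a Euclidean structure. For $\vartheta=(A,b)$, write $s(\vartheta)=A^{-1}b$. Fix a compact set $\mathcal K\subset\Omega\times R^n$. For an affine subspace $\mathcal L\subset\Theta$, let $\phi_t(\mathcal L,\varepsilon)$ be the supremum of the Lebesgue measure in $\mathcal L$ of

$$\{\vartheta\in\mathcal L\cap\mathcal K:\ \|\text{output}-s(\vartheta)\|\le\varepsilon\},$$

taken over all Borel procedures making $t$ adaptive linear measurements of $\vartheta$. We call this the success set of the procedure.

**Lemma 5.2.** *If $T<\dim\Theta-\nu$, then $\phi_T(\Theta,\varepsilon)\to0$ as $\varepsilon\to0$.*

*Proof.* Write $\mathcal L_k\to\mathcal L$ if there are isometric parametrizations $\iota_k:R^d\to\mathcal L_k$ converging to a parametrization $\iota$ of $\mathcal L$. Call $\mathcal L$ *$t$-solvable* if $\phi_t(\mathcal L_k,\varepsilon_k)$ is bounded away from zero for some $\mathcal L_k\to\mathcal L$ and $\varepsilon_k\to0$. We first establish two facts.

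*(a) If $\mathcal L$ is $0$-solvable, then it meets $\mathcal K$, and there is a vector $z$ with $Az=b$ for all $(A,b)\in\mathcal L$.*

The outputs are bounded constants $z_k$, and we may assume $z_k\to z$. The success sets, pulled back by $\iota_k$, lie in a fixed ball and have measures bounded below. The points belonging to infinitely many of them therefore form a set of positive measure. Under $\iota$, such a point is mapped to some $(A,b)\in\mathcal K$ with $Az=b$. This equation is linear in $(A,b)$, so it holds on all of $\mathcal L$.

*(b) If $\mathcal L$ is $t$-solvable, where $1\le t\le\dim\mathcal L$, then infinitely many mutually parallel hyperplanes of $\mathcal L$ are $(t-1)$-solvable.*

We may assume that the first measurement is nonconstant on $\mathcal L_k$. Compose $\iota_k$ with an orthogonal map so that the level sets of this measurement are the images of the slices $w_1=\tau$. Pass to a subsequence on which the new parametrizations converge. Let $m_k(\tau)$ be the measure of the success set in the slice. These functions are uniformly bounded, have a common bounded support, and have integrals bounded below. By the reverse Fatou lemma, $\limsup m_k(\tau)>0$ on a set of positive measure. The corresponding slices of $\mathcal L$ are $(t-1)$-solvable.

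Now suppose that the lemma is false, so that $\mathcal L_0=\Theta$ is $T$-solvable. We construct $(T-t)$-solvable spaces $\mathcal L_t$, with direction spaces $\mathcal N_t$, and polynomials $\pi_t$ that do not vanish identically on $\mathcal L_t$. Start with $\pi_0=\det A$.

Given $\mathcal L_t$, let $\mathcal N_{t+1}$ be the direction space of the hyperplanes in (b). For $\vartheta\in\mathcal L_t$ with $\det A\ne0$, consider the linear map

$$M_t(\vartheta):\mathcal N_{t+1}\to R^n,\qquad(E,c)\mapsto c-Es(\vartheta).$$

Its entries are rational in $\vartheta$. Hence there is a polynomial $\omega_t\not\equiv0$ on $\mathcal L_t$ such that its rank is maximal wherever $\omega_t\ne0$. Put $\pi_{t+1}=\pi_t\omega_t$. This polynomial vanishes identically on only finitely many of the parallel hyperplanes. Choose $\mathcal L_{t+1}$ among the remaining $(T-t-1)$-solvable ones.

By (a), we can choose $\vartheta=(A,b)\in\mathcal L_T$ with $A\in\Omega$ and $\pi_T(\vartheta)\ne0$. Put $z=s(\vartheta)$ and

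$$\mathcal R_t=\{A^{-1}(c-Ez):(E,c)\in\mathcal N_t\}.$$

Then $\mathcal R_0=R^n$, and $\mathcal R_T=\{0\}$ by (a). We claim that

$$A^{-1}E\,\mathcal R_t\subset\mathcal R_{t+1}\qquad\text{for }\xi=(E,c)\in\mathcal N_T,\quad t<T. \tag{5.1}$$

The argument is the rank perturbation argument familiar from Flanders [7]. Any $u\in\mathcal R_t$ is the derivative of $s(\vartheta+\tau\eta)$ at $\tau=0$ for some $\eta\in\mathcal N_t$. Put $M(\tau)=M_t(\vartheta+\tau\eta)$. Choose $\xi_1,\dots,\xi_l$ whose images under $M(0)$ form a basis of its range $A\mathcal R_{t+1}$. Since the rank is maximal at $\tau=0$, the vectors

$$M(\tau)\xi_1,\ \dots,\ M(\tau)\xi_l,\ \tau^{-1}M(\tau)\xi$$

are dependent for small $\tau\ne0$. Since $M(0)\xi=0$, the last one tends to $-Eu$. Therefore $Eu\in A\mathcal R_{t+1}$, which is (5.1).

By (5.1), $A^{-1}E$ is nilpotent for every $(E,c)\in\mathcal N_T$. Moreover, $E$ determines $c=Ez$. Lemma 5.1 gives $\dim\Theta-T=\dim\mathcal N_T\le\nu$, a contradiction. ∎

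*Proof of Theorem 5.1.* The number $\dim\Theta-\nu$ equals $N(p,q)-1$ in the symmetric case and $n(n+3)/2$ in the general case.

We begin with (ii) and (iii), for a step with $T$ measurements. Restrict $A$ and $x^*$ to compact subsets of $\Omega$ and $D$. Let $\|u\|\le1$ and $x=x^*-hu$, and let $\mathcal K$ be the set of the pairs $(A,Au)$. With $b=Au$ we have

$$A(y-x^*)=A(y-x)-hb .$$

For fixed $x$ and $h$, the vector $(\Phi-x)/h$ is thus the output of a procedure with $T$ linear measurements of $(A,b)$, and $s(A,b)=u$.

The change of variables $(A,x^*,u)\mapsto(A,x,b)$ has Jacobian $|\det A|$, which is bounded below. By Fubini's theorem, the set of $(A,x^*,u)$ with

$$\|\Phi(x^*-hu,h)-x^*\|\le\varepsilon h \tag{5.2}$$

has measure at most $C\phi_T(\Theta,\varepsilon)$, where $C$ does not depend on $h$ or $\varepsilon$.

If the step is superlinear for $(A,x^*)$, then (5.2) holds for all $u$ and all sufficiently small $h=1/k$. By Fatou's lemma, these triples lie in a set of measure at most $C\phi_T(\Theta,\varepsilon)$. Letting $\varepsilon\to0$ and using Lemma 5.2 proves (ii) and (iii).

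For (i), let the step use $T+1$ values, and restrict $c$ to a bounded interval. The first evaluation point $x_1$ depends only on $x$ and $h$. Replace the variable $c$ by $f(x_1)$. This preserves measure, and the new variable is bounded because $D$ is bounded. For fixed $x$, $h$ and $f(x_1)$, each later value amounts to $f(y)-f(x_1)$, which is linear in $(A,b)$. The preceding argument now applies with $T<N(p,q)-1$. ∎

## 6. The Optimal Efficiency of Methods with Memory

Theorem 5.1 does not cover methods that accumulate information, such as quasi-Newton methods. We now allow any *method* which chooses the next point $x_{t+1}\in D=(-1,1)^n$ and the approximation $z_t$ as Borel functions of $f(x_1),\dots,f(x_t)$. Randomized methods are included by conditioning on their random choices. We may assume $z_t\in\bar D$, since projection onto $\bar D$ does not increase the error.

Fix a symmetric matrix $A_0$ of signature $(p,q)$, and put $f_0(x)=\frac12x^TA_0x$. For a power series $g=\sum c_\alpha x^\alpha$, put $|g|_*=\sum|c_\alpha|2^{-|\alpha|}$.

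Choose $\varepsilon_0\in(0,1)$ so small that, for every complex series with $|g|_*\le2\varepsilon_0$, the map $x\mapsto-A_0^{-1}\nabla g(x)$ is a contraction of the complex ball $\|x\|\le1/4$. Its fixed point $x^*$ is a critical point of $f=f_0+g$. It depends holomorphically on any parameter on which $g$ depends holomorphically. For real $g$ it is real and, after decreasing $\varepsilon_0$, of signature $(p,q)$.

Let the $c_\alpha$ be independent standard normal variables. Then $g$ is almost surely analytic in $D$, and $\mathbb E|g|_*\le2^n$. The event $\mathcal G=\{|g|_*\le\varepsilon_0\}$ has positive probability, because a remote tail of the series has small expected norm and is independent of the finitely many other terms.

**Theorem 6.1.** *Let $M$ and $T$ be positive integers with*

$$T+\frac{n(T+q)}M<\frac{p^2+q^2-n}2 . \tag{6.1}$$

*For every method, almost surely on $\mathcal G$, there is a constant $C$ such that for all large $t$,*

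$$\|z_t-x^*\|\ge\exp\big(-C(2M+2)^{t/T}\big).$$

The proof is a quantitative form of (5.1). It needs some notation and four lemmas.

Let $H$ be the Hilbert space of real power series with $\|\varphi\|^2=\sum c_\alpha^2<\infty$. Evaluation at a point of $D$ is bounded on $H$. Multiplication by a polynomial is also bounded, with norm at most the sum of the moduli of its coefficients. Let $\mathbf B$ be the unit ball of $R^n$, and put

$$I_t=\{\varphi\in H:\varphi(x_1)=\cdots=\varphi(x_t)=0\},\qquad A=\nabla^2f(x^*),$$

$$\sigma_t=\max_{\varphi\in I_t,\ \|\varphi\|\le1}\varphi(x^*),\qquad\mathcal E_t=\{A^{-1}\nabla\varphi(x^*):\varphi\in I_t,\ \|\varphi\|\le1\}.$$

The number $\sigma_t$ measures the uncertainty of the critical value. The ellipsoid $\mathcal E_t$ measures that of the critical point.

We use the standard rule for conditioning a Gaussian series on adaptive linear information; see [15]. Given the first $t$ values, $g=\bar g+g_1$, where $\bar g$ is known and $g_1$ is a series in an orthonormal basis of $I_t$ with independent standard normal coefficients. This follows by induction on $t$, since each new functional is fixed once the earlier results are known. The Taylor coefficients of $g_1$ have variance at most one, so $\mathbb E|g_1|_*\le2^n$.

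**Lemma 6.1.** *Let $\tau_0$ be real. Let $\psi$ be holomorphic for $|\tau-\tau_0|<\varrho$, with values in the unit ball of a Hilbert space. For $K>0$ and an integer $\ell\ge1$, the real $\tau$ satisfying*

$$|\tau-\tau_0|\le\varrho/4,\qquad\|\psi'(\tau)\|>K(\|\psi(\tau)\|+e^{-\ell})$$

*form a set of measure at most $72\ell^3/K$.*

*Proof.* By scaling we may take $\tau_0=0$ and $\varrho=1$. We may then assume $K\ge1$. Let $\chi$ be the Taylor polynomial of $\psi$ of degree $d=3\ell$. By Cauchy's estimates, both $\|\psi-\chi\|$ and $\|\psi'-\chi'\|$ are at most $(4\ell+2)64^{-\ell}\le e^{-\ell}/2$ on $[-1/4,1/4]$. Hence $\|\chi'\|>K\|\chi\|$ on the set in question.

After squaring, this is a polynomial inequality of degree at most $2d$. It therefore defines at most $d+1$ subintervals of $[-1/4,1/4]$. Let one of them have length $\lambda$. At a point of its closure where $\|\chi\|$ is largest, Markov's inequality for polynomials gives $K\|\chi\|\le\|\chi'\|\le2d^2\|\chi\|/\lambda$. The total length is thus at most $2d^2(d+1)/K\le72\ell^3/K$. ∎

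**Lemma 6.2.** *For integers $t\ge0$ and $\ell\ge1$, let $\Psi_{t,\ell}$ be a Hilbert-valued map determined measurably by the first $t$ values. Suppose that it is holomorphic near the complex ball $\|x\|\le1/4$, and bounded on this ball by a constant depending only on $n$. Then, almost surely on $\mathcal G$, there is a constant $C$ such that*

$$\|\Psi_{t,\ell}'(x^*)u\|\le C(t+\ell)^9\big(\|\Psi_{t,\ell}(x^*)\|+e^{-\ell}\big)$$

*for all $t$, $\ell$ and $u\in\mathcal E_t$.*

*Proof.* We may assume that the bound is one. Fix $t$ and $\ell$, condition on the first $t$ values, and write $\Psi=\Psi_{t,\ell}$. Let $g_2$ be an independent copy of $g_1$, and put

$$g_\tau=\bar g+g_1\cos\tau+g_2\sin\tau,\qquad\psi(\tau)=\Psi(x^*(g_\tau)).$$

Put $K=(t+\ell)^9$. Call a real $\tau$ *bad* if $|g_\tau|_*\le\varepsilon_0$ and $\|\psi'(\tau)\|>K(\|\psi(\tau)\|+e^{-\ell})$. The law of $(g_\tau,dg_\tau/d\tau)$ does not depend on $\tau$. Hence the probability that $0$ is bad equals the expected measure of the bad points in $[0,1]$.

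Suppose that $|g_1|_*+|g_2|_*\le\beta=(t+\ell)^3$, and let $\varrho=\varepsilon_0/(2\beta)$. If $|g_{\tau_0}|_*\le\varepsilon_0$, then $|g_\tau|_*\le2\varepsilon_0$ for complex $\tau$ with $|\tau-\tau_0|<\varrho$. Thus Lemma 6.1 applies at $\tau_0$. The set of such $\tau_0\in[0,1]$ is covered by $O(\beta)$ intervals of radius $\varrho/4$ centred in it. Therefore

$$\Pr(0\text{ is bad})\le2^{n+1}/\beta+O(\beta\ell^3/K)=O((t+\ell)^{-3}). \tag{6.2}$$

Differentiation of the critical point equation gives

$$\psi'(0)=-\Psi'(x^*)A^{-1}\nabla g_2(x^*).$$

Given $g$, this is a centred Gaussian vector whose largest standard deviation in any direction is $\Delta=\max_{u\in\mathcal E_t}\|\Psi'(x^*)u\|$. Its norm is therefore at least $\Delta/2$ with probability greater than $1/2$.

By (6.2), the probability that $\mathcal G$ occurs and $\Delta>2K(\|\Psi(x^*)\|+e^{-\ell})$ is $O((t+\ell)^{-3})$. This is summable over $(t,\ell)$. By the Borel–Cantelli lemma there are only finitely many exceptional pairs, and they are absorbed into $C$. ∎

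**Lemma 6.3.** *Almost surely on $\mathcal G$, there are constants $C,c>0$ with the following properties. Let $t\ge0$, $\ell\ge1$, $K=C(t+\ell)^9$ and $u,u'\in\mathcal E_t$. Then*

(a) $\|u\|\le K(\|z-x^*\|+e^{-\ell})$ *for $z=z_t$ and for $z=x_{t+1}$;*

(b) $|u^TAu'|\le K(\sigma_t+e^{-\ell})$;

(c) *if $\varphi\in I_t$, $\|\varphi\|\le1$ and $\nabla\varphi(x^*)=0$, then $A^{-1}\nabla^2\varphi(x^*)u\in K(\mathcal E_t+e^{-\ell}\mathbf B)$;*

(d) $\sigma_t>0$ *and* $c\sigma_t\mathbf B\subset\mathcal E_t\subset C\mathbf B$.

*Proof.* For (a), apply Lemma 6.2 to $\Psi(x)=x-z$.

For (b), let $\Psi(x)$ be the functional $\varphi\mapsto\varphi(x)$ on $I_t$. Then $\|\Psi(x^*)\|=\sigma_t$. Since $Au'=\nabla\varphi(x^*)$ for some $\varphi$ in the unit ball of $I_t$, we have $|u^TAu'|\le\|\Psi'(x^*)u\|$.

For (c), define an operator on $I_t\oplus R^n$ by

$$\Gamma(x)(\varphi,w)=\nabla\varphi(x)+e^{-\ell}w .$$

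Let $\Psi(x)$ be the exterior product of its $n$ rows, and write $\Gamma=\Gamma(x^*)$. We have $\|\Psi(x^*)\|=\det(\Gamma\Gamma^T)^{1/2}\ge e^{-n\ell}$. Lemma 6.2, with this map assigned the indices $(t,n\ell)$, gives $\|\Psi'(x^*)u\|\le K\|\Psi(x^*)\|$ after $C$ is enlarged.

Let $\xi_1,\dots,\xi_n$ be an orthonormal basis of $(\ker\Gamma)^\perp$. Then

$$\|\Psi(x^*)\|=|\det(\Gamma\xi_1,\dots,\Gamma\xi_n)| .$$

Let $\varphi$ be as in (c). In $\det(\Gamma(x)\xi_1,\dots,\Gamma(x)\xi_n)$, replace $\xi_i$ by $(\varphi,0)$. The result is the pairing of $\Psi(x)$ with an $n$-vector of norm at most one. Differentiate it at $x^*$ in the direction $u$. Its $i$-th column vanishes at $x^*$, so

$$|\det(\Gamma\xi_1,\dots,\nabla^2\varphi(x^*)u,\dots,\Gamma\xi_n)|\le K\|\Psi(x^*)\|.$$

By Cramer's rule, $\nabla^2\varphi(x^*)u=\Gamma\sum_ia_i\xi_i$ with $|a_i|\le K$. Multiplying by $A^{-1}$ and enlarging $C$ gives (c).

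For (d), the upper inclusion holds because $\varphi\mapsto\nabla\varphi(x^*)$ is bounded on $H$. Choose $\varphi_t$ in the unit ball of $I_t$ with $\varphi_t(x^*)=\sigma_t$. The function $\varphi_t(x)\,a^T(x-x^*)$ belongs to $I_t$, has norm $O(\|a\|)$, and has gradient $\sigma_ta$ at $x^*$. This proves the lower inclusion.

Finally, $\sigma_0\ge1$. If $\sigma_t>0$, then $\mathcal E_t\ne\{0\}$, and (a) with $\ell\to\infty$ shows that $x_{t+1}\ne x^*$. Multiply $\varphi_t$ by an affine function that vanishes at $x_{t+1}$ but not at $x^*$. This gives $\sigma_{t+1}>0$. ∎

The remaining argument is deterministic. Fix $f$ for which the conclusions of Lemma 6.3 hold, and put

$$\lambda_t=t+1+\max\{0,\log(1/\sigma_t)\}.$$

**Lemma 6.4.** *Under* (6.1), *$\lambda_{t+T}\le(2M+2)\lambda_t$ for all large $t$.*

*Proof.* Suppose that the inequality fails along a sequence $t\to\infty$. All limits below are taken along this sequence. For large $t$ in it,

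$$\sigma_t\ge e^{-\lambda_t},\qquad\sigma_{t+T}\le e^{T-(2M+1)\lambda_t}. \tag{6.3}$$

We use Lemma 6.3 at the times $t,\dots,t+T$, with $\ell=\lceil(2M+1)\lambda_t\rceil$. Since $t\le\lambda_t$, every factor $K$ is $e^{o(\lambda_t)}$.

*The limiting subspaces.* For $0\le s\le T$, write the semi-axis lengths of $\mathcal E_{t+s}$ as $e^{-a\lambda_t}$. Pass to a subsequence on which all the axis directions converge and all the exponents $a$ converge in $[0,\infty]$. For an integer $k\ge1$, let $\mathcal R_s(k)$ be the span of the limiting axes whose limiting exponent is at most $k$. Expansion along the axes shows that

$$u\in\mathcal R_s(k)\iff u=\lim u_t\ \text{ for some }u_t\in e^{(k+o(1))\lambda_t}\mathcal E_{t+s}. \tag{6.4}$$

These spaces increase with $k$ and decrease with $s$. One evaluation changes the Gram matrix of the map $\varphi\mapsto A^{-1}\nabla\varphi(x^*)$ by a matrix of rank at most one. By interlacing of eigenvalues, $\mathcal R_{s+1}(k)$ has codimension at most one in $\mathcal R_s(k)$.

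By (6.3) and Lemma 6.3(d), $\mathcal R_0(k)=R^n$. For $k\le M$, (6.3), (6.4) and Lemma 6.3(b) give

$$u^TAu'=0\qquad(u,u'\in\mathcal R_T(k)). \tag{6.5}$$

In particular, $\dim\mathcal R_T(k)\le q$.

*The unmeasured Hessians.* Choose a space $\mathcal N_t$ of symmetric matrices, of dimension $n(n+1)/2-T$, whose elements $E$ satisfy

$$(x_i-x^*)^TE(x_i-x^*)=0\qquad(t<i\le t+T).$$

Pass to a subsequence on which $\mathcal N_t$ converges to a space $\mathcal N$ of the same dimension. Let $E\in\mathcal N$, and take $E_t\in\mathcal N_t$ with $E_t\to E$. With $\varphi_t$ as in the proof of Lemma 6.3, consider

$$\tfrac12\varphi_t(x)\,(x-x^*)^TE_t(x-x^*).$$

This function belongs to $I_{t+T}$, and hence to every $I_{t+s}$. Its norm is bounded independently of $t$. At $x^*$ its gradient is zero and its Hessian is $\sigma_tE_t$.

Let $k\le M$, and let $u_t$ be as in (6.4). Lemma 6.3(c) and (6.3) yield

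$$A^{-1}E_tu_t\in e^{(k+1+o(1))\lambda_t}(\mathcal E_{t+s}+e^{-\ell}\mathbf B).$$

The contribution of the ball tends to zero. Therefore

$$A^{-1}E\,\mathcal R_s(k)\subset\mathcal R_s(k+1)\qquad(E\in\mathcal N,\ k\le M). \tag{6.6}$$

*The dimension count.* Put $d_s(k)=\dim\mathcal R_s(k+1)-\dim\mathcal R_s(k)$. For each $s$ we have $\sum_{k=1}^Md_s(k)\le n$. So there is a $k\le M$ with

$$\sum_{s<T}d_s(k)+q\,d_T(k)\le n(T+q)/M .$$

Fix this $k$ and omit it from the notation. There are at most $n$ indices $s<T$ with $\mathcal R_{s+1}\ne\mathcal R_s$. For each of them choose $v_s\in\mathcal R_s\setminus\mathcal R_{s+1}$. On $X=A^{-1}E$, with $E\in\mathcal N$, impose the conditions

$$X\mathcal R_T\subset\mathcal R_T,\qquad Xv_s\in\mathcal R_{s+1}. \tag{6.7}$$

By (6.6), the first amounts to at most $qd_T$ linear equations, and each of the others to at most $d_s+1$. Hence (6.7) defines a subspace $\mathcal N'\subset\mathcal N$ with

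$$\dim\mathcal N'\ge\frac{n(n+1)}2-T-n-\frac{n(T+q)}M>pq .$$

The last inequality is (6.1).

For $E\in\mathcal N'$, the matrix $X$ preserves every $\mathcal R_s$ and acts as zero on each quotient $\mathcal R_s/\mathcal R_{s+1}$. Thus the range of $X^n$ lies in $\mathcal R_T$. Since $AX=X^TA$, (6.5) gives

$$AX^{2n}=(X^n)^TAX^n=0 .$$

So $X$ is nilpotent for every $E\in\mathcal N'$. This contradicts Lemma 5.1. ∎

*Proof of Theorem 6.1.* The sequence $\lambda_t$ is increasing, so Lemma 6.4 gives $\lambda_t=O((2M+2)^{t/T})$. Apply Lemma 6.3(a) and (d) with $\ell=\lceil3\lambda_t\rceil$. For all large $t$,

$$\|z_t-x^*\|\ge cK^{-1}e^{-\lambda_t}-e^{-3\lambda_t}\ge e^{-2\lambda_t}.\qquad∎$$

**Corollary 6.1.** *Let $\varepsilon_0$ be sufficiently small, depending on $A_0$. Let $\mathcal F$ be the class of functions $f_0+g$, where $g$ is a real power series convergent in $D$ with $|g|_*\le\varepsilon_0$. The supremum of the efficiencies that a method can guarantee on $\mathcal F$ has the form* (1.4) *as $n\to\infty$, uniformly in $p$, $q$ and $A_0$.*

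*Proof.* Put $\kappa=\lceil\log n\rceil$, and take

$$M=\kappa n,\qquad T=\Big\lfloor\Big(1-\frac1\kappa\Big)\frac{p^2+q^2-n}2\Big\rfloor-n .$$

For large $n$ these are positive integers satisfying (6.1). By Theorem 6.1, no method guarantees an efficiency greater than $\log(2M+2)/T$, and this number has the form (1.4).

Conversely, take $x^{(0)}=0$, and let $V^\pm$ be the positive and negative spectral subspaces of $A_0$. For small $\varepsilon_0$, every $f\in\mathcal F$ satisfies (A) and (3.1) with the same constants $L,\mu,r,\rho_0$. Theorem 4.1(ii), with Choice 1 and $m=\lceil n/\log n\rceil$, gives the matching bound. ∎

We have not determined the lower-order terms. In particular, for $q>0$ the bounds of Theorems 4.1 and 5.1 on one step differ by up to $3q\sqrt n+4n$ function values.
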